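# A Short Proof of the Convergence of AA1, with a Corrected Deletion Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

AA1 grows and prunes a network of AND and OR nodes as Boolean instances arrive. Giraud-Carrier and Martinez argued through two lemmas and five theorems that the network always fulfills the instance set, which a preprocessing phase keeps consistent. This paper gives a proof consisting of one observation and one induction. It covers partially specified instances and every choice the algorithm makes while growing. One pruning rule, non-discriminant deletion, is used in a corrected form, and the same argument covers every simplification that preserves node tables. A correction is necessary: with the rule as Giraud-Carrier and Martinez state it, AA1 fails on a sequence of seven instances.

## List of Symbols

∧  AND (minimum)
∨  OR (maximum)
′  inversion
?  unspecified value
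f(x)  value of signal f on instance x

## 1. Introduction

A learning network that changes its own topology must accommodate each new example and discard superfluous structure, both without forgetting earlier examples. Adaptive Algorithm 1 (AA1), one of the algorithms for Adaptive Self-Organizing Concurrent Systems, is designed to do this for Boolean rules. It goes back to Martinez [2] and Martinez and Vidal [3].

AA1 is said to converge if its network gives the prescribed output on every stored instance. Convergence is the main theorem of Giraud-Carrier and Martinez [1], whose argument is the only one for AA1 known to me. (The same authors also report convergence for a variant, AA1* [4].) That argument follows the pairs of instances that each node tells apart. Growth takes two lemmas and two theorems. Pruning takes three more theorems, with a case analysis of the values a node can hold.

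This paper follows instead the instances on which a signal is *right*. Once inversions are moved to the inputs, a formula stays right when one of its parts is improved. A signal that tells no positive instance from a negative one is right on at most one class, so a constant is at least as good. These two facts replace the case analysis.

They also show that a node and its inverse must be treated separately. Theorem 4 of [1] does not do this, and is false as stated. Convergence with that literal deletion rule therefore cannot be proved. It is proved here with the rule corrected, with the growth procedure unchanged, and with no added restriction on the instances.

The ingredients are classical. The three-valued logic is Kleene's [5]; see Ikenmeyer, Komarath and Saurabh [6] for formulas that separate partial assignments in this logic. Local substitution in monotone circuits is the method of replacement rules of Paterson [7] and Mehlhorn and Galil [8]. The growth step below is the argument of [1] with signs normalized, and it resembles Michalski's covering method [9]. The contribution is the treatment of deletion and the short overall proof that results.

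Section 2 specifies the algorithm, and Section 3 proves convergence. Section 4 compares the two deletion rules and discusses the scope of the result. Section 5 traces the run on which the original rule fails. Section 6 concludes.

## 2. The Learning Algorithm

The description follows [1]. I have not consulted the full texts of [2–4], so statements about the original rules refer to [1].

Order the values as 0 < ? < 1. AND is the minimum, OR is the maximum, and inversion exchanges 0 and 1 and fixes ?. De Morgan's laws hold for these operations.

An *instance* assigns a value to each input variable and has a *polarity*, 1 (positive) or 0 (negative). Thus AC′ → Z′ is the negative instance with A = 1, C = 0 and ? elsewhere. Instances of opposite polarity are *discordant*. A set of instances is *consistent* if no Boolean input matches two discordant members. Equivalently, any two discordant members *clash*: some variable is 0 in one and 1 in the other.

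A network is an acyclic collection of nodes, each computing the AND or OR of two possibly inverted inputs. A *signal* is a variable, a node, the inverse of either, or one of the constants 0 and 1. Its *table* lists its current values on the stored instances. One signal T is the output. Constants feeding a node are always simplified away, using 1 ∧ f = f, 0 ∧ f = 0 and their duals, and nodes with no path to the output are dropped.

By De Morgan's laws, every signal unfolds into a *formula* in which only variables are inverted. Each path from a node N to the output gives one occurrence in the formula of T. It is an occurrence of N if the path has an even number of inversions, and of N′ otherwise.

A signal f is *right* on x if f(x) is the polarity of x. The network *fulfills* the instance set if T is right on every member. Filling in a ? never changes an output of 0 or 1, so T then also gives the prescribed output on every Boolean input that matches an instance.

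A signal f *discriminates* two discordant instances if it is 0 on one and 1 on the other, that is, if f or f′ is right on both. It is *discriminant* if it discriminates some discordant pair, *non-discriminant* if it discriminates none, and *complete discriminant* if it discriminates them all.

**Learning.** Start with no instances and, for definiteness, with T = 0. For each training instance, preprocessing supplies a finite delete-list and a finite add-list such that the updated set is consistent. As in [1], this is taken as given. The delete-list is removed, and the members of the add-list are inserted one at a time. If T is not right on an inserted instance x, the network grows as follows.

1. *Selection.* Some existing nodes are picked, each of which discriminates x from at least one discordant instance. AA1 picks them greedily.
2. *Addition.* For each discordant instance not yet discriminated from x, a variable on which it clashes with x is picked.
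3. *Combination.* The picked signals are joined two at a time until one remains. Take every signal with the sign that makes it 1 on x. Then the join of g and h is g ∧ h. Call the last signal G, with G = 1 if nothing was picked.
4. *New output.* T becomes T ∨ G if x is positive, and T ∧ G′ if x is negative.

A join may be stored as g ∧ h or as its inverse. With the four choices of input signs, this accounts for the eight node functions mentioned in [1]. The pairing of newly picked variables in [1] is also such a join, and G is, up to sign, the one-sided discriminant node of [1].

**Self-deletion.** After an insertion has been handled, the following may be applied in any order, or skipped.

(a) *Complete discriminant deletion.* If both polarities are present, a complete discriminant node below the top becomes the output, signed to be 1 on some positive instance.

(b) *Signed non-discriminant deletion.* Let N be a non-discriminant node. For f = N and f = N′ separately, all occurrences of f in T are replaced by a constant that is right on every stored instance on which f is right. Section 3 shows that these constants always exist.

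(c) *Redundant deletion.* A node is rewritten so that its table is unchanged and its formula has fewer ANDs and ORs. For example, it may be replaced by an input that has the same table.

Rule (b) is the corrected rule. The original, called the *bypass* below, replaces a parent of N by that parent's other input. The "locally redundant" deletions of [1] are described there only as essentially special cases of non-discriminant deletion. Rule (b) covers them in that sense, and rule (c) adds all table-preserving simplifications.

## 3. AA1 with Signed Deletion Is Correct

Lemma 1 says that improving a part of a formula cannot harm the whole. Theorem 1 is the convergence theorem.

**Lemma 1:**

Suppose the formula T is right on x. If some subformulas are replaced, each by a formula that is right on x if the original was, then the result is right on x.

**Proof:**

On a positive instance, an AND is right exactly when both arguments are right, and an OR exactly when at least one is. On a negative instance the two conditions are exchanged. Neither condition is lost when more arguments become right, so the claim passes from the replaced subformulas up to T. ∎

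**Theorem 1:**

Let AA1 receive any finite sequence of instances, with preprocessing that keeps the instance set consistent and with self-deletion by rules (a)–(c). Whatever choices are made, the processing of each instance terminates and leaves a network that fulfills the current instance set.

**Proof:**

The empty set is fulfilled. Fulfillment survives the removal of an instance, and the insertion of one on which T is right. By induction, it remains to consider growth and self-deletion.

*Growth.* Consistency supplies the variables needed for Addition. Each picked signal is 1 on x, and on each discordant instance at least one of them is 0. Their minimum G is therefore 1 on x and 0 on all discordant instances. If x is positive, T ∨ G is thus 1 on x, stays 1 on the old positive instances, and stays 0 on the negative ones. If x is negative, the same reasoning applies to (T ∧ G′)′ = T′ ∨ G with the polarities exchanged.

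*Self-deletion.* In (a), the new output is 1 on some positive instance, hence 0 on all negative ones, hence 1 on all positive ones. In (b), f cannot be right on two discordant instances, since N would discriminate them. So the instances on which f is right share one polarity, and that polarity is the required constant. (If there are none, either constant serves.) Lemma 1 then preserves fulfillment. In (c), the table of T does not change.

*Termination.* The add-list is finite, and each growth step makes finitely many joins. Each self-deletion reduces the number of ANDs and ORs in the formula of T. ∎

## 4. Discussion

### The Bypass

Theorem 1 covers the original bypass in the following situation.

**Proposition 1:**

Let N be a non-discriminant node below the top whose table does not contain both 0 and 1. If all parents of N are discriminant, then bypassing them is an application of rule (b).

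**Proof:**

Up to sign, a parent is f ∧ h, where f is N or N′. Being discriminant, f ∧ h is 1 on some instance. So f takes the value 1, and hence never the value 0. Rule (b) may therefore replace f by 1 and f′ by 0, which turns the parent into h. This choice sets N to the only Boolean value in its table, so it is the same for all parents. ∎

The hypothesis on the table holds in Cases 1 and 2 of [1, Theorem 4]. The hypothesis on the parents holds if the highest non-discriminant nodes are deleted first. In the remaining Case 3, N takes both Boolean values on one class and only ? on the other. Then N and N′ need the *same* constant, which no single value assigned to N can provide.

### Complexity

The formula of T need not be written out to perform rule (b). It suffices to keep two copies of each node above N that reaches the output with both signs. No copies are needed when N and N′ receive opposite constants, as in Proposition 1. An implementation may skip any deletion that would enlarge the network, since Theorem 1 allows this. No bound on network size or learning time is claimed here.

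### Inconsistency

The assumption on preprocessing does not restrict the training sequence. When x arrives, it is enough to replace each discordant y that does not clash with x by the instances yℓ′, with the polarity of y, where ℓ ranges over the literals of x absent from y. These match exactly the inputs that match y but not x. Each clashes with x and retains the clashes of y. The set therefore stays consistent, and the newer instance takes precedence.

## 5. A Counterexample to the Original Rule

Present the following instances in order, without minimizing the instance set.

x₁: A′D′ → Z′
x₂: B′D′ → Z′
x₃: ABCE′ → Z
x₄: C′D′ → Z′
x₅: C′D → Z
x₆: DE → Z
x₇: ABCE′ → Z′

Every pick in the resulting run is forced.

- The output 0 is right on x₁ and x₂.
- For x₃, Addition picks A and B. The output becomes N = A ∧ B.
- For x₄, N is ?, and Addition picks C. The output becomes P = N ∧ C.
- For x₅, N is ?, while P is 0 on x₅ and on all negative instances. Addition picks D, and the output becomes Q = P ∨ D.
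- Q is right on x₆.
- The instance x₇ displaces x₃, and Q is not right on it. Selection picks P, which discriminates x₇ from x₅. Addition picks E for x₆. Hence G = P ∧ E′, and

$$T = Q \wedge G' = \big((N \wedge C) \vee D\big) \wedge \big(N' \vee C' \vee E\big).$$

Before x₇ arrives, every node discriminates x₃ from x₁, and no node below the top is complete discriminant. So neither kind of deletion was available earlier. Table 1 gives the values after x₇.

**Table 1 - Values after the Seventh Instance**

| Instance | Polarity | C | N | P | Q | G | T | After bypass | After rule (b) |
|---|---|---|---|---|---|---|---|---|---|
| x₅ | 1 | 0 | ? | 0 | 1 | 0 | 1 | 1 | 1 |
| x₆ | 1 | ? | ? | ? | 1 | 0 | 1 | 1 | 1 |
| x₁ | 0 | ? | 0 | 0 | 0 | 0 | 0 | **?** | 0 |
| x₂ | 0 | ? | 0 | 0 | 0 | 0 | 0 | **?** | 0 |
| x₄ | 0 | 0 | ? | 0 | 0 | 0 | 0 | 0 | 0 |
| x₇ | 0 | 1 | 1 | 1 | 1 | 1 | 0 | 0 | 0 |

Now N is the only non-discriminant node. Its parent P and the other input C are both discriminant. The bypass replaces P by C and produces

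$$(C \vee D) \wedge (C' \vee E).$$

This is not right on x₁ or x₂. It even outputs 1 on the Boolean input A′B′CD′E, which matches both of these negative instances.

The proof of [1, Theorem 4] observes correctly that C discriminates every pair that P does. That does not justify the replacement, because the network also relies on P being 0 on x₁ and x₂, and these values belong to no pair that P discriminates.

Under rule (b), N is right only on x₁ and x₂, and N′ only on x₇. Both are replaced by 0. The result is D ∧ (C′ ∨ E), which fulfills the instance set.

The simulations in [1] used only complete discriminant deletion and are unaffected.

## 6. Summary

With consistent preprocessing and signed non-discriminant deletion, AA1 converges on every finite sequence of Boolean instances. Growth is correct because it forms a single conjunction that is 1 on the new instance and 0 on the opposite class. Signed deletion is correct because a signal that is right on only one class can be replaced by a constant. The original bypass is a special case of this rule when the deleted node holds at most one Boolean value and its parents are discriminant, but it is not correct in general.

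## References

[1] C. Giraud-Carrier and T. Martinez. *Analysis of the Convergence and Generalization of AA1.* Department of Computer Science, Brigham Young University, May 1993.

[2] T. R. Martinez. *Adaptive Self-Organizing Logic Networks.* Ph.D. dissertation, University of California, Los Angeles, 1986.

[3] T. R. Martinez and J. J. Vidal. Adaptive parallel logic networks. *Journal of Parallel and Distributed Computing* 5, 1988.

[4] C. Giraud-Carrier and T. Martinez. AA1\*: A dynamic incremental network that learns by discrimination. In *Artificial Neural Nets and Genetic Algorithms*, Springer, Vienna, 1995.

[5] S. C. Kleene. *Introduction to Metamathematics*, §64. North-Holland, 1952.

[6] C. Ikenmeyer, B. Komarath and N. Saurabh. Karchmer-Wigderson games for hazard-free computation. arXiv:2107.05128.

[7] M. S. Paterson. Complexity of monotone networks for Boolean matrix product. *Theoretical Computer Science* 1, 1975.

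[8] K. Mehlhorn and Z. Galil. Monotone switching circuits and Boolean matrix product. *Computing* 16, 1976.

[9] R. S. Michalski. On the quasi-minimal solution of the general covering problem. In *Proceedings of the Fifth International Symposium on Information Processing*, Bled, 1969.
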